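\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\uC}{\underline C}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Integration-Free Estimation of Finite Point Processes\\ without Score Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

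\begin{document}
\maketitle

\begin{abstract}
Weighted score matching fits finite point processes without integrating the intensity. Cao, Zhang and Zhou proved consistency and a finite-sample error bound for it, assuming that the score determines the parameter. This assumption excludes simple identifiable models, the bound grows polynomially in $1/\delta$ at confidence $1-\delta$, and the estimator is in general inefficient.

We address all three limitations. We first prove that a better loss is not enough: no continuous proper loss that reads the conditional intensity at finitely many times can identify it. We then give an explicit antisymmetric contrast between two intensities that does identify it, from values and first derivatives at the events and values at the horizon. For models given by Janossy densities, a loss on pairs of trajectories plays the same role. In every regular identifiable $p$-parameter model, the resulting estimators have error of order $\sqrt{(p+\log(1/\delta))/m}$ from $m$ trajectories. For temporal models that are analytic between events, one further integration-free step attains the Cram\'er--Rao bound. We also prove a Kullback--Leibler risk bound for nonparametric, possibly misspecified, intensity classes.
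\end{abstract}

\section{Introduction}

A point process describes when and where random events occur, for instance earthquakes, trades or neural spikes. Its likelihood contains either the integral of a conditional intensity or a normalizing constant summed over all configurations. Outside special families, maximum likelihood estimation (MLE) must approximate this term at every step of the optimization.

Score matching \citep{hyv} replaces integration by differentiation. It was applied to point processes by \citet{sahani}, and the variational estimators of \citet{bd} and \citet{cm} rest on the same integration by parts. \citet{cao24,cao25} showed that on a bounded window the objective needs weights that vanish at the boundary. They introduced weighted score matching (WSM) and its autoregressive form (AWSM). In Section 5 of \citet{cao25}, both estimators are shown to be consistent and asymptotically normal, and to satisfy, with probability $1-\delta$,
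\begin{equation}\label{eq:old}
\|\hat\theta-\theta^*\|\lesssim\Big(\frac{\Gamma}{\uC}\,\frac1\delta\sqrt{\frac pm}\Big)^{1/(\alpha-1)} .
\end{equation}
Here $\Gamma$ is the $L^2$ norm of a Lipschitz modulus, and the \emph{score matching loss} is assumed to grow at least like $\uC\|\theta-\theta^*\|^\alpha$.

The main restriction is that \textbf{the score of a finite point process does not determine its law}, so the growth assumption fails in some identifiable models. For conditional intensities, \citet{cao25} propose to train an additional survival classifier. The intensity is then reconstructed from integrals of a surrogate, it need not belong to the model one wanted to fit, and the guarantee is at the population level only. For Janossy densities their correction integrates the model over configurations.

Other work does not close this gap. \citet{fan} give nonparametric rates for weighted score matching, and \citet{kw} and \citet{ny} study its efficiency, but for ordinary densities, where the score determines the law. The efficient estimator of \citet{uehara} relies on a nonparametric density estimate. \citet{ks} avoid the intensity integral by minimizing the inverse-intensity residuals of \citet{sg} over a partition, so identification depends on the partition. One can also simulate dummy points \citep{bcrw,mei}, or restrict attention to architectures with a closed-form integral \citep{omi}. We take the model as given and \textbf{use no quadrature nodes, no simulated points and no auxiliary model}.

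Our contributions are as follows. \textbf{(1)} We prove that the ambiguity of AWSM is shared by every continuous proper loss that reads the intensity at finitely many times (Theorem~\ref{thm:no}). \textbf{(2)} We construct integration-free objectives that do identify the law: a paired loss for Janossy densities (Theorem~\ref{thm:pair}), and a first-order contrast for conditional intensities (Theorem~\ref{thm:contrast}). The contrast is the main new idea. \textbf{(3)} We replace $\sqrt p/\delta$ in \eqref{eq:old} by $\sqrt{p+\log(1/\delta)}$, and replace score identifiability by ordinary identifiability and a nonsingular Fisher information (Theorems~\ref{thm:bound} and~\ref{thm:curv}). \textbf{(4)} We attain the Cram\'er--Rao bound in analytic temporal models (Theorem~\ref{thm:eff}), where AWSM can be arbitrarily inefficient under every weight (Proposition~\ref{prop:weight}). \textbf{(5)} We prove a finite-sample guarantee for nonparametric classes, with no identifiability assumption (Theorem~\ref{thm:np}).

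\section{Preliminaries}\label{sec:prelim}

This section fixes the two kinds of model and recalls weighted score matching.

\subsection{Finite Point Processes}

We observe independent copies of a finite point process $\X$ with law $\Pb=\Pb_{\theta^*}$, where $\theta^*$ is an interior point of a compact set $\Theta\subset\R^p$. A configuration $X$ has $N=N(X)$ points. The domains $V$ and $S$ below are bounded, open, connected and Lipschitz. See \citet{dvj} for background.

\paragraph{Janossy models.} The points lie in $V\subset\R^d$. The model gives positive symmetric $C^1$ functions $j_{N,\theta}$ on $V^N$, $N\ge0$, which are the Janossy densities up to a common unknown factor. We write $j_\theta(X)=j_{N(X),\theta}(X)$, and $X_{-n}$ for $X$ without its $n$-th point. The true normalized densities $j_N$ satisfy
\[
\pi_N:=\Pb(N(\X)=N)=\frac1{N!}\int_{V^N}j_N>0 .
\]

\paragraph{Intensity models.} The points $(t_n,s_n)$ lie in $(0,T)\times S$ and are ordered by time. Put $t_0=0$ and $t_{N+1}=T$, and let $\Hs_{n-1}$ denote the first $n-1$ points. As in \citet{cao25}, the model gives a positive temporal intensity $\lambda_{n,\theta}(t\mid\Hs_{n-1})$ and a positive $C^1$ unnormalized spatial density $f_{n,\theta}(s\mid\Hs_{n-1},t_n)$. The likelihood is
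\begin{equation}\label{eq:lik}
\exp\Big(-\int_0^T\lambda_\theta\,dt\Big)\prod_{n=1}^N\lambda_\theta(t_n)\frac{f_{n,\theta}(s_n)}{\int_Sf_{n,\theta}} .
\end{equation}
A \emph{temporal} model has no locations.

\paragraph{Notation.} A \emph{history function} is a measurable family $\phi_n(t\mid\Hs_{n-1})$, $t_{n-1}<t\le T$. Along a trajectory, $\phi(t)$ means $\phi_n(t\mid\Hs_{n-1})$ for $t\in(t_{n-1},t_n]$, and $\partial_t$ is taken with the history fixed. The time since the last event is $\tau(t)=t-t_{n-1}$, and $\tau_n=t_n-t_{n-1}$. We write $\lambda^*$ for the true intensity. We use the compensation formula and the isometry \citep{bremaud}:
\begin{equation}\label{eq:comp}
\E\sum_{n=1}^N\phi(t_n)=\E\int_0^T\phi\lambda^*dt,\qquad
\E\Big[\sum_{n=1}^N\phi(t_n)-\int_0^T\phi\lambda^*dt\Big]^2=\E\int_0^T\phi^2\lambda^*dt .
\end{equation}
The first holds if $\phi\ge0$ or if it is finite for $|\phi|$. The second holds if its right side is finite.

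\subsection{Weighted Score Matching}

For a model score $\psi_{n,\theta}$ and a weight $h$, the implicit and explicit objectives are
\[
q_\theta(X)=\sum_{n=1}^N\Big[\tfrac12h\|\psi_{n,\theta}\|^2+\operatorname{div}(h\psi_{n,\theta})\Big],\qquad
\Ls(\theta)=\tfrac12\E\sum_{n=1}^Nh\|\psi_{n,\theta}-\psi_{n,\theta^*}\|^2 .
\]
WSM uses $\psi_{n,\theta}=\nabla_{x_n}\log j_\theta$ and a weight $h(x_n)$. AWSM is the sum of two such objectives. The temporal one uses $\partial_t\log\lambda_\theta-\lambda_\theta$ and a weight $h_T(t_{n-1},t_n)$. The spatial one uses $\nabla_s\log f_{n,\theta}$ and a weight $h_S(s_n)$. The divergence acts on $x_n$, $t_n$ and $s_n$ respectively. In that variable, each weight is in $H^1$, is positive a.e., and vanishes at the boundary. We also allow $h_T\equiv0$, which drops the temporal objective.

\begin{assumption}[Score Matching Identity]\label{as:sm}
For all $\theta\in\Theta$, $q_\theta$ is integrable and $\E q_\theta-\E q_{\theta^*}=\Ls(\theta)$.
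\end{assumption}

This identity is the conclusion of Theorems 10 and 14 of \citet{cao25}, under their Sobolev and moment conditions. It involves no identifiability, and we assume it whenever $q_\theta$ is used.

\section{Paired Score Matching for Janossy Models}\label{sec:jan}

We begin with Janossy models, where a short construction restores identifiability.

\subsection{Failure of Weighted Score Matching}

Multiplying each $j_{N,\theta}$ by its own constant leaves the score unchanged. For example, if $j_\theta(X)=e^{\theta N(X)}b(X)$, then $\Ls\equiv0$. The activity of a Gibbs process is therefore out of reach of WSM, as it is for the estimator of \citet{bd}.

\subsection{Paired Score Matching}

We compare neighboring counts through the residuals of \citet{sg}. Define
\[
R_\theta(X)=\sum_{n=1}^{N(X)}\frac{j_\theta(X_{-n})}{j_\theta(X)},\qquad
\xi_{k,\theta}(X)=\mathbf 1\{N(X)=k\}R_\theta(X)-|V|\,\mathbf 1\{N(X)=k-1\}.
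\]
For a pair $Y=(X,X')$ of independent trajectories and a constant $\gamma\ge0$, put
\begin{equation}\label{eq:Qjan}
\tilde q_\theta(Y)=\frac{q_\theta(X)+q_\theta(X')}2+\gamma\sum_{k\ge1}\xi_{k,\theta}(X)\xi_{k,\theta}(X'),\qquad
Q(\theta,\theta';Y)=\tilde q_\theta(Y)-\tilde q_{\theta'}(Y).
\end{equation}
The sum over $k$ has at most two nonzero terms, and the normalizing constant cancels.

\begin{theorem}\label{thm:pair}
If $R_\theta$ is integrable, then
\[
\Delta(\theta):=-\E Q(\theta^*,\theta)=\Ls(\theta)+\gamma\sum_{k\ge1}(\E\xi_{k,\theta})^2 .
\]
If $\gamma>0$, then $\Delta(\theta)=0$ only when $\Pb_\theta=\Pb$.
\end{theorem}

\section{A Contrast for Intensity Models}\label{sec:int}

For intensity models the ratios in $R_\theta$ contain the integrals in \eqref{eq:lik}. Moreover, the score now leaves one constant undetermined for every history. We show that no local loss can recover these constants, and then construct a contrast that does.

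\subsection{Failure of Every Local Loss}

Consider temporal processes. Fix a nonexplosive conditional law for the events after the first, and let the first intensity range over the set $\mathcal S$ of positive $C^\infty$ functions on $[0,T]$. For a loss $q(\mu;X)$, $\mu\in\mathcal S$, let $J(\lambda,\mu)$ be its expectation when the true first intensity is $\lambda$.

\begin{theorem}\label{thm:no}
Suppose that
\begin{itemize}
\item[(A1)] $J(\lambda,\mu)$ is finite, and is continuous in $\mu$ for the $C^\infty$ topology;
\item[(A2)] $J(\lambda,\mu)\ge J(\lambda,\lambda)$ for all $\lambda,\mu\in\mathcal S$;
\item[(A3)] there is a finite set $F\subset[0,T]$ such that $q(\lambda;\emptyset)=q(\mu;\emptyset)$ whenever $\lambda=\mu$ on a neighborhood of $F$.
\end{itemize}
Let $\lambda\in\mathcal S$ and $G(t)=\exp(-\int_0^t\lambda)$. Then
\[
J(\lambda,\lambda_c)=J(\lambda,\lambda)\quad\text{for}\quad\lambda_c=\frac{c\lambda G}{1-c+cG},\qquad 0<c<\frac1{1-G(T)} .
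\]
\end{theorem}

Condition (A3) concerns only the empty trajectory. It allows any number of derivatives and any finite fixed grid. The $\lambda_c$ are exactly the intensities with the same conditional score as $\lambda$. Thus the ambiguity that \citet{cao25} found for AWSM survives every change of weight, every boundary correction and every higher-order term that keeps the loss proper. The theorem is in the spirit of \citet{parry}, who studied losses that are local in the density.

\begin{example}\label{ex:flat}
Take $\lambda\equiv1$, let all later intensities equal $1$, and use $c\in[1/4,3/4]$ as the parameter. The model is identifiable, since $\Pb(N\ge1)=c(1-e^{-T})$. Every loss covered by Theorem~\ref{thm:no} has constant expectation on it.
\end{example}

\subsection{The Intensity Contrast}

A loss scores one candidate at a time. We instead compare two candidates directly. Call an intensity \emph{admissible} if, for each history, it is positive and locally absolutely continuous on $(t_{n-1},T]$, and $\tau\,\partial_t\log\lambda$ is integrable there. For admissible $\lambda$ and $\mu$, set
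\[
\bar\lambda=\frac{\lambda+\mu}2,\qquad w=\frac{\mu-\lambda}{\mu+\lambda},\qquad g=\partial_t(\tau w)=w+\tau\,\partial_tw .
\]
The \emph{intensity contrast} is
\begin{equation}\label{eq:contrast}
\Cc(\lambda,\mu;X)=\sum_{n=1}^N\frac{g(t_n)}{\bar\lambda(t_n)}-\sum_{n=1}^{N+1}\tau_nw(t_n).
\end{equation}
It satisfies $\Cc(\lambda,\mu)=-\Cc(\mu,\lambda)$, and negative values favor $\lambda$. It needs one time derivative of the intensity, where AWSM needs two.

\begin{theorem}\label{thm:contrast}
Let $\lambda=\lambda^*$ and $\mu$ be admissible, with $\E\sum_{n\le N}|g(t_n)|/\bar\lambda(t_n)<\infty$. Then
\[
\E\,\Cc(\lambda^*,\mu)=-D(\mu),\qquad D(\mu):=\frac12\E\Big[\int_0^Tw^2dt+\sum_{n=1}^{N+1}\tau_nw(t_n)^2\Big].
\]
Suppose these conditions hold for every $\mu=\lambda_\theta$. With the AWSM objective $q_\theta$ and $\gamma\ge0$, define
\begin{equation}\label{eq:Qint}
Q(\theta,\theta';X)=q_\theta(X)-q_{\theta'}(X)+\gamma\,\Cc(\lambda_\theta,\lambda_{\theta'};X).
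\end{equation}
Then $\Delta(\theta):=-\E Q(\theta^*,\theta)=\Ls(\theta)+\gamma D(\lambda_\theta)$. If $\gamma>0$, then $\Delta(\theta)=0$ only when $\Pb_\theta=\Pb$, even if $h_T\equiv0$.
\end{theorem}

So the true intensity beats every other one on average, and the margin measures the intensities themselves and not their scores. For a fixed test function $g$, \eqref{eq:contrast} is a Stoyan--Grabarnik residual, in the form that \citet{fern} use as a Stein operator for censored data. The new step is the choice $g=\partial_t(\tau w)$. Its integral is explicit, and $\int wg\ge\frac12\int w^2$ on every trajectory, by the integration by parts behind Hardy's inequality.

\section{Theoretical Analysis}\label{sec:theory}

We now treat both kinds of model together, under the conditions of Theorem~\ref{thm:pair} or~\ref{thm:contrast}. Let $Y_1,\dots,Y_m$ be independent units. A unit is a pair of trajectories for \eqref{eq:Qjan}, and one trajectory for \eqref{eq:Qint}. For odd $B\le m$, form $B$ disjoint blocks of $\lfloor m/B\rfloor$ units, and let $\Med Q(\theta,\theta')$ be the median of the block averages of $Q$. The estimator is any measurable choice of
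\begin{equation}\label{eq:est}
\hat\theta\in\argmin_{\theta\in\Theta}\ \sup_{\theta'\in\Theta}\ \Med Q(\theta,\theta').
\end{equation}
Estimation through antisymmetric comparisons follows the $\rho$-estimators of \citet{bbs}. The median-of-means device and its analysis come from \citet{lm} and \citet{ll}.

\subsection{Non-asymptotic Error Bound}

\begin{assumption}[Lipschitz Modulus]\label{as:lip}
There is a function $\dot Q$ with $\Gamma:=\|\dot Q\|_{L^2}<\infty$ such that $|Q(\theta^*,\theta_1;Y)-Q(\theta^*,\theta_2;Y)|\le\dot Q(Y)\|\theta_1-\theta_2\|$ on $\Theta$.
\end{assumption}

For $\gamma=0$ this follows from the Lipschitz assumption of \citet{cao25}. For $\gamma>0$ it asks the same of the added term. Lemma~\ref{lem:lip} gives sufficient conditions.

\begin{theorem}\label{thm:bound}
Suppose Assumption~\ref{as:lip} holds and that, for some $\uC>0$ and $\alpha>1$,
\begin{equation}\label{eq:growth}
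\Delta(\theta)\ge\uC\|\theta-\theta^*\|^\alpha\quad\text{on }\Theta .
\end{equation}
Let $\delta\in(0,1)$, and let $B$ be the least odd integer with $B\ge8\log(1/\delta)$. If $B\le m$, then
\[
\Pr\left[\|\hat\theta-\theta^*\|\le\left(C\kappa_\alpha\frac\Gamma\uC\sqrt{\frac{p+\log(1/\delta)}m}\right)^{1/(\alpha-1)}\right]\ge1-\delta ,
\]
where $C$ is universal and $\kappa_\alpha=(1-2^{1-\alpha})^{-1}$. With $B=1$, we have $\|\hat\theta-\theta^*\|=O_\Pb(m^{-1/(2\alpha-2)})$.
\end{theorem}

On a compact $\Theta$, the strong identifiability condition of \citet{cao25} is \eqref{eq:growth} with $\Ls$ in place of $\Delta$, up to the value of the constant. Since $\Delta\ge\Ls$, their condition implies ours. The next theorem shows that ours already holds under the classical conditions for MLE. Write $\nabla$ for the gradient in $\theta$. The Fisher information at $\theta^*$ is
\[
I=\Cov(\nabla\log j_{\theta^*}(\X))\quad\text{or}\quad
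I=\E\int_0^T\frac{\nabla\lambda_{\theta^*}\nabla\lambda_{\theta^*}^\top}{\lambda^*}dt+\E\sum_{n=1}^N\Cov\big(\nabla\log f_{n,\theta^*}(s_n)\mid\Hs_{n-1},t_n\big).
\]

\begin{assumption}[Regular Identifiable Model]\label{as:reg}\leavevmode
\begin{itemize}
\item[(A1)] $\Pb_\theta\ne\Pb$ for $\theta\ne\theta^*$, and $I$ is finite and nonsingular.
\item[(A2)] In a Janossy model, each $\log j_{N,\theta}$ is jointly $C^2$ in $\theta$ and the points, and $\theta\mapsto R_\theta$ has an integrable Lipschitz modulus. In an intensity model, $\lambda_\theta$ is $C^1$ in $\theta$, and $\log f_{n,\theta}$ is jointly $C^2$ in $(\theta,s)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:curv}
Let $\gamma>0$. Under Assumption~\ref{as:reg}, condition \eqref{eq:growth} holds with $\alpha=2$ and some $\uC>0$. Hence, under Assumption~\ref{as:lip} and with $B\le m$ as in Theorem~\ref{thm:bound},
\[
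\Pr\left[\|\hat\theta-\theta^*\|\le C\frac\Gamma\uC\sqrt{\frac{p+\log(1/\delta)}m}\right]\ge1-\delta .
\]
\end{theorem}

This covers Example~\ref{ex:flat}, on which $\Ls\equiv0$.

\begin{remark}
The dependence on $m$ and $\delta$ is optimal. For $m$ Poisson trajectories on $(0,1)$, the Kullback--Leibler divergence between rates $1$ and $1+u$ is at most $mu^2/2$. By the Bretagnolle--Huber inequality, any estimator errs by at least $u/2$ with probability at least $\frac14e^{-mu^2/2}$ under one of the two rates.
\end{remark}

\subsection{Asymptotic Efficiency}

We now consider temporal models. The likelihood score is $\sum_n\nabla\lambda_\theta(t_n)/\lambda_\theta(t_n)-\int\nabla\lambda_\theta$. We replace $\nabla\lambda_\theta$ in \emph{both} terms by a nearby function with an explicit antiderivative, which keeps the equation exactly unbiased. For a real polynomial $P(y)=\sum_{k\ge1}a_ky^k$, define
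\[
\Ac_P\phi=\sum_{k\ge1}\frac{a_k\tau^k}{(k-1)!}\,\partial_t^{k-1}\phi .
\]
When $P$ is a Taylor polynomial of $\log(1+y)$, this is a partial sum of Johann Bernoulli's series for $\int_{t_{n-1}}^t\phi$. Given polynomials $P_K$, let $g_{K,\theta}=\partial_t\Ac_{P_K}\nabla\lambda_\theta$ and
\[
U_K(\theta;X)=\sum_{n=1}^N\frac{g_{K,\theta}}{\lambda_\theta}(t_n)-\sum_{n=1}^{N+1}(\Ac_{P_K}\nabla\lambda_\theta)(t_n),\qquad
A_K(\theta;X)=\sum_{n=1}^N\frac{g_{K,\theta}\nabla\lambda_\theta^\top}{\lambda_\theta^2}(t_n).
\]
With bars denoting sample averages, the one-step estimator is
\[
\hat\theta_K=\hat\theta+\bar A_K(\hat\theta)^{-1}\bar U_K(\hat\theta).
\]
We set $\hat\theta_K=\hat\theta$ if the matrix is singular. The model is again evaluated only at the events and at $T$.

\begin{assumption}[Analytic Intensity]\label{as:an}
There are $a,\rho>0$ and a closed ball $\Theta_0$ about $\theta^*$ such that, for every history:
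\begin{itemize}
\item[(A1)] $\lambda_{n,\theta}\ge a$ on $[t_{n-1},T]$ for $\theta\in\Theta_0$, and these functions extend holomorphically to a common neighborhood of $\Omega_n=\{z\in\mathbb C:\operatorname{dist}(z,[t_{n-1},T])\le\rho\}$;
\item[(A2)] $\lambda_{n,\theta}$, $\nabla\lambda_{n,\theta}$ and $\nabla^2\lambda_{n,\theta}$ are continuous in $(\theta,z)$ there, and the last two are bounded on $\Theta_0\times\Omega_n$ by $M_n(\Hs_{n-1})\ge1$, where $\E\sum_{n=1}^{N+1}M_n^2<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:eff}
There is one sequence of polynomials $P_K$, independent of the model, with the following property. Suppose that Assumption~\ref{as:an} holds, $I$ is nonsingular, and $\hat\theta-\theta^*=O_\Pb(m^{-1/2})$. Then:
\begin{itemize}
\item[(i)] For every large fixed $K$, $\sqrt m(\hat\theta_K-\theta^*)\xrightarrow{w}\mathcal N(0,\Sigma_K)$, and $\Sigma_K\to I^{-1}$ as $K\to\infty$.
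\item[(ii)] For every sequence $K_m\to\infty$, $\sqrt m(\hat\theta_{K_m}-\theta^*)\xrightarrow{w}\mathcal N(0,I^{-1})$.
\end{itemize}
If Assumption~\ref{as:an} holds with $\Omega_n$ replaced by the disc $\{|z-T|\le T-t_{n-1}+\rho\}$, one may instead take $P_K(y)=\sum_{k=1}^K(-1)^{k-1}y^k/k$, and then
\[
\|\Sigma_K-I^{-1}\|=O\big((1+\rho/T)^{-2K}\big).
\]
\end{theorem}

Theorems~\ref{thm:bound} and~\ref{thm:curv} with $B=1$ supply the initial estimator. No relation between $K_m$ and $m$ is needed, because there is no quadrature bias to balance.

\begin{example}[Hawkes Process]
Let $\lambda_{n,\theta}(t)=\mu+\sum_{i<n}\varphi(t-t_i)$ with $\varphi(u)=be^{-\beta u}$ or $\varphi(u)=b(u+c)^{-\beta}$, and let all parameters lie in compact subsets of $(0,\infty)$. The disc lies in $\{\operatorname{Re}z\ge t_{n-1}-\rho\}$, so for small $\rho$ we may take $M_n=O(n)$ on it. Since $\lambda_n=O(n)$, the count $N$ is dominated by that of a Yule process and has all moments. The explicit polynomials therefore apply. Assumption~\ref{as:lip} holds with $h_T\equiv0$, by Lemma~\ref{lem:lip} with $L_n=O(n^2)$.
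\end{example}

\subsection{Discussion on the Weight Function}

\citet{cao25} seek better accuracy through the choice of weight. The following result shows that no choice can give Theorem~\ref{thm:eff}, even when the score identifies the parameter.

\begin{proposition}\label{prop:weight}
Consider a homogeneous Poisson process of rate $\theta$ on $(0,T)$, with $\Theta\subset(0,\infty)$ an interval. For every weight $h_T$ that is positive a.e.\ and satisfies $\E\sum_n[h_T^2+(\partial_th_T)^2]<\infty$, the asymptotic variance of AWSM is at least $12/(\theta^*T)^2$ times that of MLE. The estimator \eqref{eq:est} with $B=1$, $h_T\equiv0$ and $\gamma>0$ equals the MLE whenever the latter is interior to $\Theta$.
\end{proposition}

\section{A Risk Bound for Nonparametric Intensity Models}\label{sec:np}

The weights of a neural intensity are not identifiable, and the truth need not lie in the model. We therefore bound the error of the intensity itself. Let $\mathcal F$ be a finite class of temporal intensities. Define $\hat\lambda$ by \eqref{eq:est}, with $\mathcal F$ in place of $\Theta$ and $\Cc$ in place of $Q$.

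\begin{theorem}\label{thm:np}
Let $k\ge2$ and $0<a\le\lambda^*\le b$. Suppose every $\lambda\in\mathcal F$ is $C^k$ in time for each history, with $\lambda\ge a$ and $|\partial_t^i\lambda|\le b$ for $0\le i\le k$. Let $B$ be the least odd integer with $B\ge8\log(|\mathcal F|/\delta)$, and assume $B\le m$. With probability at least $1-\delta$,
\[
\mathrm{KL}(\Pb\,\|\,\Pb_{\hat\lambda})\le C\Big(\min_{\lambda\in\mathcal F}\mathrm{KL}(\Pb\,\|\,\Pb_\lambda)+\frac{1+\log(|\mathcal F|/\delta)}m\Big)^{k/(k+1)},
\]
where $C$ depends only on $a,b,k,T$.
\end{theorem}

The dependence on the history is arbitrary, and $\lambda^*$ need not be continuous. For a network with $p$ bounded weights whose intensity is uniformly $L$-Lipschitz in them, rounding the weights gives $\log|\mathcal F|=O(p\log(Lpm))$ and changes the intensity by at most $1/m$. The fitted network is itself the estimate, so no survival classifier is trained and no integral is needed to read off the intensity.

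\section{Conclusions}

Score identifiability cannot be avoided by proper local losses for conditional intensities, but integration-free estimation does not need it. Comparing two intensities, or pairing two trajectories in a Janossy model, gives sub-Gaussian error bounds under ordinary identifiability. Higher derivatives at the events then recover the efficiency of MLE.

Some questions remain. Efficiency is proved only for analytic temporal models. We do not claim that the exponent $k/(k+1)$ is optimal. The Janossy result needs positive densities and so excludes hard-core models. Finally, \eqref{eq:est} is a saddle-point problem, and we have not studied its computation or its empirical performance.

\appendix

\section{Proof of Results in Section~\ref{sec:jan}}

\subsection{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
For $k\ge1$,
\begin{equation}\label{eq:gnz}
\E[\mathbf 1\{N=k\}R_{\theta^*}]=\frac1{k!}\sum_{n=1}^k\int_{V^k}j_{k-1}(X_{-n})\,dX=|V|\pi_{k-1},
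\end{equation}
so $\E\xi_{k,\theta^*}=0$. Since $\sum_k|\xi_{k,\theta}|\le R_\theta+|V|$, independence and Fubini's theorem show that the sum in \eqref{eq:Qjan} has mean $\sum_k(\E\xi_{k,\theta})^2$. Assumption~\ref{as:sm} then gives the formula for $\Delta$.

Suppose $\gamma>0$ and $\Delta(\theta)=0$. Then $\Ls(\theta)=0$, so the continuous gradient of $\log(j_{k,\theta}/j_k)$ vanishes on the connected set $V^k$. Hence $j_{k,\theta}=c_kj_k$ for constants $c_k>0$, and this is trivially true for $k=0$. By \eqref{eq:gnz},
\[
0=\E\xi_{k,\theta}=|V|\pi_{k-1}(c_{k-1}/c_k-1).
\]
All the $c_k$ are therefore equal, and $\Pb_\theta=\Pb$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:int}}

\subsection{Proof of Theorem~\ref{thm:no}}

\begin{proof}
Identify $\lambda$ with the density $u=\lambda G$ of the first event, so that $\lambda(t)=u(t)/(1-\int_0^tu)$. Then $\mathcal S$ becomes the open convex set
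\[
\mathcal U=\Big\{u\in C^\infty[0,T]:u>0,\ \int_0^Tu<1\Big\},
\]
the map $u\mapsto\lambda$ is continuous, and $\lambda_c$ corresponds to $cu$. Put $e(v)=q(v;\emptyset)$ and $\phi_v(t)=\E[q(v;\X)\mid t_1=t]-e(v)$. The conditional law given $t_1$ does not depend on the first intensity. Thus
\[
J(u,v)=e(v)+\langle\phi_v,u\rangle,\qquad\langle\phi,u\rangle:=\int_0^T\phi u\,dt .
\]
Here $\phi_v\in L^1[0,T]$, because $u$ is bounded below. Taking differences in $u$ and using (A1), we see that $v\mapsto\langle\phi_v,\eta\rangle$ is continuous for each smooth $\eta$. Hence $e$ is continuous too.

\emph{Step 1: derivatives of the entropy.} Let $H(u)=J(u,u)$. By (A2), for small $\varepsilon$ of either sign,
\[
\varepsilon\langle\phi_{u+\varepsilon\eta},\eta\rangle\le H(u+\varepsilon\eta)-H(u)\le\varepsilon\langle\phi_u,\eta\rangle .
\]
So $H$ has derivative $\langle\phi_u,\eta\rangle$ in the direction $\eta$. In particular,
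\[
\frac d{ds}[sH(u/s)]=H(u/s)-\langle\phi_{u/s},u/s\rangle=e(u/s).
\]
For $s\ge1$ we obtain
\begin{equation}\label{eq:Psi}
\Psi_s(u):=sH(u/s)-H(u)=\int_1^se(u/r)\,dr .
\end{equation}
The derivative of $\Psi_s$ in the direction $\eta$ is $\langle\phi_{u/s}-\phi_u,\eta\rangle$.

\emph{Step 2: $e$ is constant.} Add $0$ and $T$ to $F$, and call the components of $[0,T]\setminus F$ cells. Let $\eta$ be smooth, compactly supported in one cell, and of integral zero. The intensities of $(u+\varepsilon\eta)/r$ and $u/r$ agree near $F$. By (A3) and \eqref{eq:Psi}, $\Psi_s(u+\varepsilon\eta)=\Psi_s(u)$, so $\langle\phi_{u/s}-\phi_u,\eta\rangle=0$. By the du Bois-Reymond lemma, $\phi_{u/s}-\phi_u$ is a.e.\ constant on each cell. This holds for every $u\in\mathcal U$.

Now let $u,v\in\mathcal U$ have the same integral over each cell. The derivative of $\Psi_s$ vanishes along the segment between them, so $\Psi_s(u)=\Psi_s(v)$. Differentiating \eqref{eq:Psi} at $s=1$ gives $e(u)=e(v)$. The cell integrals of $u$ and those of its intensity determine each other. Hence $e$ depends only on the cell integrals of the intensity.

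Given $\lambda,\mu\in\mathcal S$, choose a smooth cutoff $0\le\chi\le1$ that equals $1$ near $F$, with support so small that $\int\chi\lambda<\int\mu$ and $\chi\not\equiv1$ on each cell. On the $i$-th cell put $\nu=\chi\lambda+b_i(1-\chi)$, with $b_i>0$ chosen so that $\int\nu=\int\mu$ there. Then $\nu\in\mathcal S$. By (A3), $e(\nu)=e(\lambda)$, and by the previous paragraph, $e(\nu)=e(\mu)$. So $e$ equals a constant $e_0$.

\emph{Step 3: conclusion.} Equation \eqref{eq:Psi} now reads $s[H(u/s)-e_0]=H(u)-e_0$. Hence $H(cu)-e_0=c[H(u)-e_0]$ whenever $u,cu\in\mathcal U$; for $c>1$, apply the identity to $cu$ with $s=c$. Therefore
\[
J(u,cu)=e_0+c^{-1}\langle\phi_{cu},cu\rangle=e_0+c^{-1}[H(cu)-e_0]=H(u).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contrast}}

\begin{proof}
First let $\lambda$ and $\mu$ be any admissible intensities, and put $r=\log(\mu/\lambda)$. Then $w=\tanh(r/2)$, so $|w|\le1$ and $|\partial_tw|\le|\partial_tr|/2$. Hence $\tau w$ and $\tau w^2$ are absolutely continuous on each $[t_{n-1},t_n]$ and vanish at its left end. We have $g=\partial_t(\tau w)$ and $wg=\frac12w^2+\frac12\partial_t(\tau w^2)$. Therefore, on every trajectory,
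\[
\int_0^Tg\,dt=\sum_{n=1}^{N+1}\tau_nw(t_n),\qquad
\int_0^Twg\,dt=Z:=\frac12\int_0^Tw^2dt+\frac12\sum_{n=1}^{N+1}\tau_nw(t_n)^2\in[0,T].
\]
Since $\lambda/\bar\lambda=1-w$, we get the following decomposition whenever its integrals converge:
\begin{equation}\label{eq:dec}
\Cc(\lambda,\mu)=\Big[\sum_{n=1}^N\frac g{\bar\lambda}(t_n)-\int_0^T\frac g{\bar\lambda}\lambda^*dt\Big]+\int_0^T\frac g{\bar\lambda}(\lambda^*-\lambda)\,dt-Z .
\end{equation}
Take $\lambda=\lambda^*$. The bracket has mean zero by \eqref{eq:comp}, and the middle term vanishes. This gives $\E\,\Cc(\lambda^*,\mu)=-D(\mu)$. The formula for $\Delta$ follows from Assumption~\ref{as:sm}.

Suppose $\gamma>0$ and $\Delta(\theta)=0$. Then $\lambda_\theta=\lambda^*$ holds $\Pb\otimes dt$-a.e., and by \eqref{eq:comp} it holds a.s.\ at all event times. The spatial part of $\Ls(\theta)$ is also zero. So, almost surely, for each $n\le N$ the continuous gradient of $\log(f_{n,\theta}/f_{n,\theta^*})$ vanishes on $S$, and the normalized spatial densities agree. The likelihoods \eqref{eq:lik} at $\theta$ and $\theta^*$ thus agree $\Pb$-a.s. Both are probability densities, so $\Pb_\theta=\Pb$.
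\end{proof}

\section{Proof of Results in Section~\ref{sec:theory}}

\begin{lemma}\label{lem:lip}
Suppose $\theta\mapsto q_\theta$ has a Lipschitz modulus in $L^2$. Then Assumption~\ref{as:lip} holds in each of the following cases.
\begin{itemize}
\item[(a)] In a Janossy model, $R_{\theta^*}\in L^2$ and $\theta\mapsto R_\theta$ has a Lipschitz modulus $\dot R\in L^2$.
\item[(b)] In an intensity model, $\theta\mapsto(\log\lambda_\theta,\tau\partial_t\log\lambda_\theta)(t_n)$ has Lipschitz constant $L_n\ge1$, and $\sum_{n\le N}L_n^2/\lambda^*(t_n)+\sum_{n\le N+1}\tau_nL_n\in L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\bar R=R_{\theta^*}+\operatorname{diam}(\Theta)\dot R+|V|$. The sum in \eqref{eq:Qjan} has modulus $\dot R(X)\bar R(X')+\bar R(X)\dot R(X')$, which is in $L^2$ by independence.

(b) Put $r=\log(\lambda_\theta/\lambda^*)$, $y=\tau\partial_tr$ and $w=\tanh(r/2)$. Then
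\[
\lambda^*g/\bar\lambda=(1-w)\big[w+(1-w^2)y/2\big].
\]
The gradient of the right side in $(r,y)$ is $O(1+|y|)$, and $|y(t_n)|\le L_n\operatorname{diam}\Theta$. Also, $w(t_n)$ is $L_n$-Lipschitz in $\theta$. Now sum over $n$ in \eqref{eq:contrast}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
Write $u_\theta=\|\theta-\theta^*\|$ and $e_\theta=Q(\theta^*,\theta)+\Delta(\theta)$, and let $\mathbb P_n$ denote an average over $n$ units. Then $\E e_\theta=0$. Since $Q(\theta^*,\theta^*)=0$, we have $\Var e_\theta\le\Gamma^2u_\theta^2$. The bracketing maximal inequality for Lipschitz classes \citep[Example 19.7 and Corollary 19.35]{vdv} gives
\[
\E\sup_{u_\theta\le s}|\mathbb P_ne_\theta|\le C_0\Gamma s\sqrt{p/n}
\]
with $C_0$ universal. Fix $r>0$. Let $r_\theta$ be the largest of $r,2r,4r,\dots$ that does not exceed $\max(r,u_\theta)$, so that $u_\theta\le2r_\theta$. Put $\zeta_\theta=e_\theta/(\uC r_\theta^\alpha)$ and $\sigma=\Gamma r^{1-\alpha}/\uC$. Summing the last display over the values of $r_\theta$, we get
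\begin{equation}\label{eq:norm}
\Var\zeta_\theta\le4\sigma^2,\qquad\E\sup_{\theta\in\Theta}|\mathbb P_n\zeta_\theta|\le2C_0\kappa_\alpha\sigma\sqrt{p/n}.
\end{equation}

\emph{Step 1: a sufficient event.} Let $\mathcal E$ be the event that $\Med\zeta_\theta\le1/2$ for all $\theta$. On $\mathcal E$,
\[
\Med Q(\theta^*,\theta)\le-\uC u_\theta^\alpha+\tfrac12\uC\max(r,u_\theta)^\alpha .
\]
So the objective in \eqref{eq:est} is at most $\uC r^\alpha/2$ at $\theta^*$. Since $B$ is odd, $\Med Q$ is antisymmetric. If $u_\theta>r$, the objective at $\theta$ is therefore at least
\[
\Med Q(\theta,\theta^*)\ge\uC u_\theta^\alpha/2>\uC r^\alpha/2 .
\]
Hence $\|\hat\theta-\theta^*\|\le r$ on $\mathcal E$.

For $B=1$, Markov's inequality and \eqref{eq:norm} give $\Pr(\mathcal E^c)\le4C_0\kappa_\alpha\sigma\sqrt{p/m}$. This proves the last claim of the theorem.

\emph{Step 2: the probability of $\mathcal E$.} Let $\ell=\lfloor m/B\rfloor\ge m/(2B)$, and let $\bar\zeta_{\theta,b}$ be the average over block $b$. The function $\chi(x)=\min\{1,(4x-1)_+\}$ is $4$-Lipschitz, and $\mathbf 1\{x\ge1/2\}\le\chi(x)\le\mathbf 1\{x>1/4\}$. Put
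\[
W=\sup_\theta\frac1B\sum_{b=1}^B\chi(\bar\zeta_{\theta,b}).
\]
If $W<1/2$, then $\mathcal E$ holds. By Chebyshev's inequality, $\E\chi(\bar\zeta_{\theta,b})\le64\sigma^2/\ell$. Symmetrization, contraction and desymmetrization \citep{lt} cost factors $2$, $4$ and $2$, and give
\[
\E\sup_\theta\frac1B\sum_b\big[\chi(\bar\zeta_{\theta,b})-\E\chi(\bar\zeta_{\theta,b})\big]\le16\,\E\sup_\theta|\mathbb P_{B\ell}\zeta_\theta| .
\]
Therefore
\[
\E W\le128\sigma^2B/m+32C_0\kappa_\alpha\sigma\sqrt{2p/m}.
\]
Choose $r$ so that $1/\sigma=C_1\kappa_\alpha\sqrt{(p+B)/m}$. For a large universal $C_1$ we get $\E W\le1/4$. Changing one block changes $W$ by at most $1/B$, so the bounded differences inequality gives $\Pr(W\ge1/2)\le e^{-B/8}\le\delta$. Since $B\le8\log(1/\delta)+2$, this $r$ is at most the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curv}}

\begin{proof}
Suppose \eqref{eq:growth} fails for $\alpha=2$ and every $\uC>0$. Then there are $\theta_i\ne\theta^*$ with $\Delta(\theta_i)/u_i^2\to0$, where $u_i=\|\theta_i-\theta^*\|$. Along a subsequence, $\theta_i\to\theta'$ and $(\theta_i-\theta^*)/u_i\to v$ with $\|v\|=1$. By Fatou's lemma and (A2), $\Delta$ is lower semicontinuous, so $\Delta(\theta')=0$. Theorem~\ref{thm:pair} or~\ref{thm:contrast}, together with (A1), gives $\theta'=\theta^*$. We show that $v^\top Iv=0$, which contradicts (A1).

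\emph{Intensity models.} For the pair $(\lambda^*,\lambda_{\theta_i})$, the ratio $w/u_i$ converges pointwise to $v^\top\nabla\lambda_{\theta^*}/(2\lambda^*)$. Since $D(\lambda_{\theta_i})/u_i^2\to0$, Fatou's lemma gives $v^\top\nabla\lambda_{\theta^*}=0$, $\Pb\otimes dt$-a.e. The same argument applied to the spatial part of $\Ls$ shows that, almost surely, $\nabla_s(v^\top\nabla\log f_{n,\theta^*})=0$ on $S$ for each $n\le N$. So $v^\top\nabla\log f_{n,\theta^*}$ is constant in $s$. Both terms of $v^\top Iv$ vanish.

\emph{Janossy models.} Fatou's lemma applied to $\Ls(\theta_i)/u_i^2$ shows in the same way that $v^\top\nabla\log j_{k,\theta^*}$ equals a constant $a_k$ on $V^k$. On $\{N=k\}$ we then have $(R_{\theta_i}-R_{\theta^*})/u_i\to(a_{k-1}-a_k)R_{\theta^*}$. Dominated convergence and \eqref{eq:gnz} give
\[
0=\lim_i\E\xi_{k,\theta_i}/u_i=(a_{k-1}-a_k)|V|\pi_{k-1}.
\]
So all the $a_k$ are equal, and $v^\top Iv=\Var(a_N)=0$.

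The probability bound now follows from Theorem~\ref{thm:bound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}

The lemma below uses the contour argument of classical Borel--Okada summation.

\begin{lemma}\label{lem:runge}
There are real polynomials $P_K$ with $P_K(0)=0$ and the following property. For all $T,\rho>0$ there are numbers $\varepsilon_K\to0$ such that
\[
\sup_{[t_{n-1},T]}\|\partial_t\Ac_{P_K}\phi-\phi\|\le\varepsilon_K\sup_{\Omega_n}\|\phi\|
\]
for all $t_{n-1}\in[0,T)$ and all $\phi$ holomorphic near $\Omega_n$. For the discs and explicit polynomials of Theorem~\ref{thm:eff}, the inequality holds with $\varepsilon_K=(1+\rho/T)^{-K}$.
\end{lemma}

\begin{proof}
By Runge's theorem, some sequence of polynomials converges to $1/(1+y)$ locally uniformly on $\mathbb C\setminus(-\infty,-1]$. Taking real parts of the coefficients preserves this, by symmetry under conjugation. Let $P_K$ be their antiderivatives vanishing at $0$.

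Put $y=\tau/(z-t)$, so that $\partial_ty=(1+y)/(z-t)$. Cauchy's formula on $\partial\Omega_n$ gives
\begin{equation}\label{eq:cauchy}
\Ac_P\phi=\frac1{2\pi i}\oint\phi(z)P(y)\,dz,\qquad
\partial_t\Ac_P\phi-\phi=\frac1{2\pi i}\oint\phi(z)\frac{(1+y)P'(y)-1}{z-t}\,dz .
\end{equation}
The contour has length at most $2T+2\pi\rho$, and $|z-t|\ge\rho$ on it. With $\zeta=z-t_{n-1}$, the values of $y$ lie in the compact set
\[
\big\{\tau/(\zeta-\tau):0\le\tau\le T,\ |\zeta|\le T+\rho,\ \operatorname{dist}(\zeta,[0,\tau])\ge\rho\big\}.
\]
This set avoids $(-\infty,-1]$, because $y\le-1$ forces $\zeta=\tau(1+1/y)\in[0,\tau]$. The first claim follows.

For the explicit polynomials, $(1+y)P_K'(y)-1=-(-y)^K$, so the error in \eqref{eq:cauchy} equals $-(-\tau)^K\phi^{(K)}(t)/K!$. The given disc contains the disc of radius $\tau+\rho$ about $t$. Cauchy's estimate bounds the error by $(\tau/(\tau+\rho))^K\sup\|\phi\|$.
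\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Since $\Ac_P\phi$ vanishes at $\tau=0$,
\[
U_K=\sum_{n=1}^N\frac{g_{K,\theta}}{\lambda_\theta}(t_n)-\int_0^Tg_{K,\theta}\,dt .
\]
Extend the definitions to $K=\infty$ by $g_{\infty,\theta}=\nabla\lambda_\theta$. The Jacobian of $U_K$ is $W_K-A_K$, where
\[
W_K=\sum_{n=1}^N\frac{\nabla g_{K,\theta}}{\lambda_\theta}(t_n)-\int_0^T\nabla g_{K,\theta}\,dt .
\]
By \eqref{eq:cauchy}, $\nabla g_{K,\theta}=\partial_t\Ac_{P_K}\nabla^2\lambda_\theta$. Lemma~\ref{lem:runge} shows that, on $(t_{n-1},t_n]$, the functions $g_{K,\theta}$ and $\nabla g_{K,\theta}$ are within $\varepsilon_KM_n$ of their $K=\infty$ versions. Put $\bar M=\sum_{n\le N+1}M_n^2$, which is integrable. On $\Theta_0$, the maps $A_K$ and $W_K$ are continuous, and
\begin{equation}\label{eq:env}
\|A_\infty\|+\|W_\infty\|\le C\bar M,\qquad\|A_K-A_\infty\|+\|W_K-W_\infty\|\le C\varepsilon_K\bar M,
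\end{equation}
with $C$ depending only on $a$ and $T$.

Write $g_K=g_{K,\theta^*}$ and $[\phi,\chi]=\E\int_0^T\phi\chi^\top/\lambda^*\,dt$. By \eqref{eq:comp}, at $\theta^*$ we have
\[
\E U_K=0,\qquad\E W_K=0,\qquad\E A_K=J_K:=[g_K,g_\infty],\qquad\Cov U_K=[g_K,g_K].
\]
Moreover $J_\infty=I$ and $J_K=I+O(\varepsilon_K)$, and
\begin{equation}\label{eq:diff}
\Cov(U_K-U_\infty)=[g_K-g_\infty,\,g_K-g_\infty]=O(\varepsilon_K^2).
\end{equation}

(i) Fix $K$ so large that $J_K$ is invertible. By \eqref{eq:env}, the uniform law of large numbers \citep[Lemma 2.4]{nm} applies to $A_K$ and $W_K$. So $\bar A_K\to J_K$ and $\bar W_K\to0$ in probability, uniformly on the segment from $\theta^*$ to $\hat\theta$. Integrating the Jacobian along that segment gives
\[
\bar U_K(\hat\theta)=\bar U_K(\theta^*)-(J_K+o_\Pb(1))(\hat\theta-\theta^*).
\]
Hence $\sqrt m(\hat\theta_K-\theta^*)=J_K^{-1}\sqrt m\,\bar U_K(\theta^*)+o_\Pb(1)$. The limit is normal with covariance $\Sigma_K=J_K^{-1}[g_K,g_K]J_K^{-\top}$, and
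\[
\Sigma_K-I^{-1}=J_K^{-1}\big([g_K,g_K]-J_KI^{-1}J_K^\top\big)J_K^{-\top}.
\]
The middle factor is the Gram matrix of the residual of $g_K$ after projection on the components of $g_\infty$. It therefore lies between $0$ and the matrix in \eqref{eq:diff}. Thus $\|\Sigma_K-I^{-1}\|=O(\varepsilon_K^2)$, which proves (i) and the geometric rate.

(ii) By \eqref{eq:env}, $\bar A_{K_m}-\bar A_\infty$ and $\bar W_{K_m}-\bar W_\infty$ tend to zero in probability, uniformly on $\Theta_0$. By \eqref{eq:diff}, the centered variable $\sqrt m\,(\bar U_{K_m}-\bar U_\infty)(\theta^*)$ tends to zero in $L^2$. The expansion in (i) now gives
\[
\sqrt m(\hat\theta_{K_m}-\theta^*)=I^{-1}\sqrt m\,\bar U_\infty(\theta^*)+o_\Pb(1),
\]
and $U_\infty(\theta^*)$ has covariance $I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weight}}

\begin{proof}
Write $h=h_T$. The conditional score is $-\theta$, so the unconstrained AWSM estimator is $\sum\partial_th/\sum h$, with sums over all events of all trajectories. Put $\xi=\theta^*h-\partial_th$. The asymptotic variance is $\E(\sum_n\xi)^2/(\E\sum_nh)^2$.

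Given $\Hs_{n-1}$, the next event has density $u=\theta^*e^{-\theta^*\tau}$ on $(t_{n-1},T)$, and $u\xi=-\partial_t(uh)$. Since $h$ vanishes at both ends,
\[
\int u\xi\,dt=0,\qquad\int u\xi\,(t-T/2)\,dt=\int uh\,dt .
\]
By the first identity the terms $\xi(t_n)\mathbf 1\{n\le N\}$ are martingale differences, so $\E(\sum_n\xi)^2=\E\sum_n\xi^2$. The second identity, the Cauchy--Schwarz inequality and \eqref{eq:comp} give
\[
\Big(\E\sum_nh\Big)^2\le\E\sum_n\xi^2\cdot\E\sum_n(t_n-T/2)^2=\frac{\theta^*T^3}{12}\,\E\sum_n\xi^2 .
\]
The variance is thus at least $12/(\theta^*T^3)$, while that of MLE is $\theta^*/T$.

For constant intensities $g=w$. With $\bar N$ the mean count, the average contrast is
\[
\frac{\theta'-\theta}{\theta'+\theta}\Big(\frac{2\bar N}{\theta+\theta'}-T\Big).
\]
At $\theta=\bar N/T$ this is nonpositive for all $\theta'$. At any other $\theta$ it is positive for $\theta'=\bar N/T$. So $\bar N/T$ is the unique solution of \eqref{eq:est}.
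\end{proof}

\section{Proof of Results in Section~\ref{sec:np}}

\subsection{Proof of Theorem~\ref{thm:np}}

\begin{proof}
Constants depend only on $a,b,k,T$. Put $\|\phi\|^2=\E\int_0^T\phi^2dt$. By \eqref{eq:lik} and \eqref{eq:comp},
\[
\mathrm{KL}(\Pb\,\|\,\Pb_\lambda)=\E\int_0^T\Big(\lambda^*\log\frac{\lambda^*}\lambda-\lambda^*+\lambda\Big)dt\asymp\|\lambda-\lambda^*\|^2,\qquad\lambda\in\mathcal F .
\]
Let $\lambda^\circ$ minimize $\|\lambda-\lambda^*\|$ over $\mathcal F$, and let $\varepsilon$ be the minimum. Put $\eta=\varepsilon+\sqrt{B/m}$. For $\mu\in\mathcal F$, let $w$, $g$ and $Z$ refer to the pair $(\lambda^\circ,\mu)$, and write $D_\mu=\E Z$. Then $\|w\|^2/2\le D_\mu\le T$.

\emph{Step 1: the size of $g$.} On an interval of length $\ell$ and for $0<s\le1$, the Sobolev interpolation inequality \citep[Chapter 5]{af} states, after rescaling, that
\[
\ell^2\int(\partial_tw)^2\le C_k\Big(s^{-2}\int w^2+s^{2k-2}\ell^{2k}\int(\partial_t^kw)^2\Big).
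\]
Apply it on each $(t_{n-1},t_n]$, where $\tau\le\ell\le T$ and $|\partial_t^kw|\le C$. Summing and taking expectations gives $\|g\|^2\le C(s^{-2}D_\mu+s^{2k-2})$. Take $s=(D_\mu/T)^{1/(2k)}$, or let $s\to0$ if $D_\mu=0$. Then
\[
\|g\|\le CD_\mu^x,\qquad x=\frac{k-1}{2k}.
\]

\emph{Step 2: mean and variance.} In \eqref{eq:dec}, the bracket is centered and has $L^2$ norm at most $C\|g\|$, by \eqref{eq:comp}. The middle term has mean at most $C\varepsilon\|g\|$ and $L^2$ norm at most $C\|g\|$. Finally, $\E Z^2\le TD_\mu\le CD_\mu^{2x}$. Hence
\[
\E\,\Cc(\lambda^\circ,\mu)\le-D_\mu+C\varepsilon D_\mu^x,\qquad\Var\Cc(\lambda^\circ,\mu)\le CD_\mu^{2x}.
\]

\emph{Step 3: the comparison.} A block average exceeds its mean by more than twice its standard deviation with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. Take a union bound over $\mathcal F$ and use Young's inequality. With probability at least $1-\delta$, for all $\mu\in\mathcal F$,
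\[
\Med\Cc(\lambda^\circ,\mu)\le-D_\mu+C\eta D_\mu^x\le-\tfrac12D_\mu+E,\qquad E:=C'\eta^{2k/(k+1)}.
\]
On this event, antisymmetry and the definition of $\hat\lambda$ give
\[
\tfrac12D_{\hat\lambda}-E\le\Med\Cc(\hat\lambda,\lambda^\circ)\le\max_\mu\Med\Cc(\hat\lambda,\mu)\le\max_\mu\Med\Cc(\lambda^\circ,\mu)\le E .
\]
So $\|\hat\lambda-\lambda^\circ\|^2\le8b^2D_{\hat\lambda}\le32b^2E$. Since $\varepsilon$ is bounded, $\varepsilon^2\le CE$. The triangle inequality gives $\|\hat\lambda-\lambda^*\|^2\le CE$, which is the claim.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adams and Fournier(2003)]{af} R.~Adams and J.~Fournier. \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.

\bibitem[Baddeley et~al.(2014)]{bcrw} A.~Baddeley, J.-F. Coeurjolly, E.~Rubak and R.~Waagepetersen. Logistic regression for spatial Gibbs point processes. \emph{Biometrika} 101, 2014.

\bibitem[Baddeley and Dereudre(2013)]{bd} A.~Baddeley and D.~Dereudre. Variational estimators for the parameters of Gibbs point process models. \emph{Bernoulli} 19, 2013.

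\bibitem[Baraud et~al.(2017)]{bbs} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.

\bibitem[Br\'emaud(1981)]{bremaud} P.~Br\'emaud. \emph{Point Processes and Queues}. Springer, 1981.

\bibitem[Cao et~al.(2024)]{cao24} H.~Cao, Z.~Meng, T.~Ke and F.~Zhou. Is score matching suitable for estimating point processes? \emph{NeurIPS}, 2024.

\bibitem[Cao et~al.(2025)]{cao25} H.~Cao, Y.~Zhang and F.~Zhou. Score matching for estimating finite point processes. arXiv:2512.04617, 2025.

\bibitem[Coeurjolly and M{\o}ller(2014)]{cm} J.-F. Coeurjolly and J.~M{\o}ller. Variational approach for spatial point process intensity estimation. \emph{Bernoulli} 20, 2014.

\bibitem[Daley and Vere-Jones(2003)]{dvj} D.~Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, vol.~I, 2nd ed. Springer, 2003.

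\bibitem[Fan et~al.(2026)]{fan} X.~Fan, R.~Feng, C.~Leng and W.~Wu. Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335, 2026.

\bibitem[Fern\'andez et~al.(2020)]{fern} T.~Fern\'andez, N.~Rivera, W.~Xu and A.~Gretton. Kernelized Stein discrepancy tests of goodness-of-fit for time-to-event data. \emph{ICML}, 2020.

\bibitem[Hyv\"arinen(2005)]{hyv} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.

\bibitem[Kresin and Schoenberg(2023)]{ks} C.~Kresin and F.~Schoenberg. Parametric estimation of spatial--temporal point processes using the Stoyan--Grabarnik statistic. \emph{Ann. Inst. Statist. Math.} 75, 2023.

\bibitem[Kume and Walker(2026)]{kw} A.~Kume and S.~Walker. On Stein's method of moments and generalized score matching. arXiv:2602.06482, 2026.

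\bibitem[Lecu\'e and Lerasle(2020)]{ll} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.} 48, 2020.

\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lugosi and Mendelson(2020)]{lm} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.

\bibitem[Mei et~al.(2020)]{mei} H.~Mei, T.~Wan and J.~Eisner. Noise-contrastive estimation for multivariate point processes. \emph{NeurIPS}, 2020.

\bibitem[Nagai and Yano(2026)]{ny} M.~Nagai and K.~Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

\bibitem[Newey and McFadden(1994)]{nm} W.~Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, vol.~4, 1994.

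\bibitem[Omi et~al.(2019)]{omi} T.~Omi, N.~Ueda and K.~Aihara. Fully neural network based model for general temporal point processes. \emph{NeurIPS}, 2019.

\bibitem[Parry et~al.(2012)]{parry} M.~Parry, A.~P. Dawid and S.~Lauritzen. Proper local scoring rules. \emph{Ann. Statist.} 40, 2012.

\bibitem[Sahani et~al.(2016)]{sahani} M.~Sahani, G.~Bohner and A.~Meyer. Score-matching estimators for continuous-time point-process regression models. \emph{IEEE MLSP}, 2016.

\bibitem[Stoyan and Grabarnik(1991)]{sg} D.~Stoyan and P.~Grabarnik. Second-order characteristics for stochastic structures connected with Gibbs point processes. \emph{Math. Nachr.} 151, 1991.

\bibitem[Uehara et~al.(2020)]{uehara} M.~Uehara, T.~Kanamori, T.~Takenouchi and T.~Matsuda. A unified statistically efficient estimation framework for unnormalized models. \emph{AISTATS}, 2020.

\bibitem[van~der Vaart(1998)]{vdv} A.~van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

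\end{thebibliography}
\end{document}
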